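# Exact versus inexact operator splitting on a fixed monotone variational inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Bnouhachem [J. Glob. Optim. **41**, 417–426 (2008)] allow each operator splitting step an error of $\nu$ times the change in the residual, where $\nu<(2-\gamma)/2$ and $\gamma$ is the relaxation factor. We compare their method with the exact one on the same problem, with fixed parameters and in the worst case over a level set of the residual. The decay time of the residual grows by at most the factor $(2-\gamma)/(2-\gamma-2\nu)$, which is best possible. Every polynomial iteration bound is inherited. In general, reaching accuracy $\varepsilon$ takes at most $O(\ln(1/\varepsilon))$ times the exact iteration number for accuracy $\varepsilon/2$, and the logarithm cannot be removed. There is even a problem in the plane on which the exact method is uniformly R-linearly convergent while an inexact run is sublinear.

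**Keywords** Inexactness restriction · Iteration complexity · Operator splitting method · Variational inequalities

**Mathematics Subject Classification (2020)** 47H05 · 65K15 · 90C33

## 1 Introduction

Given a continuous monotone mapping $F:R^n\to R^n$ and a nonempty closed convex set $\Omega\subset R^n$, consider the problem of finding $u^*\in\Omega$ with
$$\mathrm{VI}(\Omega,F)\qquad (u-u^*)^TF(u^*)\ge 0,\qquad \forall u\in\Omega .$$
For any $\beta>0$, its solutions are the zeros of the residual
$$e(u,\beta):=u-P_\Omega[u-\beta F(u)],$$
where $P_\Omega$ is the Euclidean projection. Let $\gamma\in(0,2)$ and put
$$\Theta_k:=u^{k+1}+\beta F(u^{k+1})-u^k-\beta F(u^k)+\gamma e(u^k,\beta).$$
The exact Douglas–Peaceman–Rachford–Varga method (see [3,8]) determines $u^{k+1}$ from $\Theta_k=0$. He et al. [3] required only
$$\|\Theta_k\|\le\eta_k\|e(u^k,\beta)\|,\qquad \textstyle\sum_k\eta_k^2<\infty, \tag{1}$$
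and Li and Bnouhachem [6] replaced this by
$$\|\Theta_k\|\le\nu\|e(u^k,\beta)-e(u^{k+1},\beta)\|,\qquad \kappa:=\frac{2\nu}{2-\gamma}\in(0,1). \tag{2}$$
They proved that the residual tends to zero. In their experiments, (2) needed about as many outer iterations as (1) with a rapidly vanishing $\eta_k$. This raises a question: *on a given problem, how many more iterations can (2) cost than the exact method?*

Known rate estimates do not settle this, since they bound each method over a class of problems. The exact method has an $O(k^{-1/2})$ residual bound [4]. Estimates with additive errors are given in [2,7,9], and estimates for a Douglas–Rachford variant with relative errors in [1]. Linear rates for inexact methods are obtained from error bounds and related regularity assumptions [7,13]. On a particular problem, however, the exact method may be much faster than any of these estimates. Closest in spirit is the stability theory of Lemaire [5], in which convergence of all exact orbits passes to orbits with summable errors. That principle is qualitative, and (2) does not prescribe summable errors.

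To make the question precise, call any sequence satisfying (2) a *run*, call it *exact* if all $\Theta_k$ vanish, and write $r_k:=\|e(u^k,\beta)\|$. Fix a level $R>0$. For $0<\varepsilon<1$ define the *iteration number* and the *decay time*
$$N_\nu(\varepsilon):=\sup\ \#\{k: r_k>\varepsilon R\},\qquad \tau_\nu:=\sup\ \frac1{r_0^2}\sum_{k=0}^\infty r_k^2, \tag{3}$$
where the suprema are over all runs with $0<r_0\le R$. Let $N_0(\varepsilon)$ and $\tau_0$ be the same suprema over exact runs. These quantities belong to the individual problem and may be infinite. Up to absolute constants, the decay time is the number of steps which always suffices to halve the residual (Lemma 3).

With $L:=\ln(1/\varepsilon)$, we prove the following.

1. On every problem, $\tau_\nu\le\tau_0/(1-\kappa)$, and the constant is best possible (Theorem 1 and Sect. 4.1).
2. On every problem, $N_\nu(\varepsilon)$ is bounded by a constant times a dyadic sum of values of $N_0$ (Theorem 2). In particular, $N_0(\varepsilon)=O(\varepsilon^{-p})$ implies $N_\nu(\varepsilon)=O(\varepsilon^{-p})$ for every $p>0$.
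3. Over problems in which $F$ is affine and $\Omega$ is an affine subspace of $R^n$, the supremum of $N_\nu(\varepsilon)/(N_0(\varepsilon/2)+L)$ has order $\min\{n,L\}$ for $\varepsilon\le1/2$ (Theorem 3).
4. There is a nonlinear problem in $R^2$ with $N_0(\varepsilon)=O(L)$ on which one run needs at least a constant times $L^2/\ln L$ steps for all small $\varepsilon$ (Theorem 4).

Throughout, $\beta$, $\gamma$ and $\nu$ are fixed, and the solution set is neither empty nor all of $R^n$. No error bound, Lipschitz continuity or strong monotonicity is assumed.

## 2 Preliminaries

By Minty's theorem [11], $u\mapsto z=u+\beta F(u)$ is a bijection of $R^n$. We work with the variable $z$ and set
$$E(z):=e(u,\beta),\qquad T:=I-\gamma E,\qquad U:=\{z:\|E(z)\|\le R\}.$$
A run then satisfies $z^{k+1}=Tz^k+\Theta_k$. Lemma 1 of [6] states that
$$(z-z')^T[E(z)-E(z')]\ge\|E(z)-E(z')\|^2,\qquad\forall z,z'\in R^n. \tag{4}$$
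Expanding the square, we obtain
$$\|Tz-Tz'\|^2+\mu\|E(z)-E(z')\|^2\le\|z-z'\|^2,\qquad \mu:=\gamma(2-\gamma). \tag{5}$$

The first lemma restates Theorem 2 of [6] as a bound on the errors. We include the short proof.

**Lemma 1** *Along every run, $\{r_k\}$ is non-increasing and*
$$\|\Theta_k\|\le\sqrt\mu\,b\,d_k,\qquad\text{where}\quad d_k:=\sqrt{r_k^2-r_{k+1}^2},\quad b:=\frac{\kappa}{2\sqrt{1-\kappa}}. \tag{6}$$

*Proof* Let $v=E(z^{k+1})-E(z^k)$. By (4) and (2), $\gamma v^TE(z^k)\le-(1-\nu)\|v\|^2$. Hence
$$r_k^2-r_{k+1}^2=-2v^TE(z^k)-\|v\|^2\ge\frac{2-\gamma-2\nu}{\gamma}\|v\|^2 .$$
Now use $\|\Theta_k\|\le\nu\|v\|$ and $\gamma\nu^2/(2-\gamma-2\nu)=\mu b^2$. □

In particular, a run which starts in $U$ stays in $U$.

Following the classical construction of Lyapunov functions from trajectories [10], we measure a point by the residuals of the exact run which starts there:
$$V_m(z):=\sum_{j=0}^{m-1}\|E(T^jz)\|^2,\qquad V:=V_\infty .$$
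What makes this useful is that $\sqrt V$ has a Lipschitz constant independent of the problem.

**Lemma 2** *For $1\le m\le\infty$, the function $V_m$ is finite and*
$$\big|\sqrt{V_m(z)}-\sqrt{V_m(z')}\big|\le\|z-z'\|/\sqrt\mu .$$
*Consequently, along every run,*
$$\big|\sqrt{V_m(z^{k+1})}-\sqrt{V_m(Tz^k)}\big|\le b\,d_k. \tag{7}$$

*Proof* Summing (5) along two exact runs gives
$$\mu\sum_{j=0}^\infty\|E(T^jz)-E(T^jz')\|^2\le\|z-z'\|^2.$$
Taking for $z'$ a zero of $E$ proves finiteness. The Lipschitz estimate follows from the triangle inequality in $\ell^2$, and (7) then follows from (6). □

The next lemma explains the meaning of the decay time.

**Lemma 3** *Consider either all runs or all exact runs starting in $U$, and let $\tau$ be the corresponding decay time. Let $H$ be the least integer such that $r_H\le r_0/2$ for all these runs ($H=\infty$ if there is none). Then $H/4\le\tau\le4H/3$. If $\tau<\infty$, each of these runs satisfies*
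$$r_k^2\le\exp(1-k/\tau)\,r_0^2,\qquad\forall k\ge0. \tag{8}$$

*Proof* For each $k<H$ some run has $r_k>r_0/2$, so $\tau\ge(k+1)/4$. Every tail of a run is again a run, so $\tau\le H(1+4^{-1}+4^{-2}+\cdots)$.

For the same reason $S_k:=\sum_{j\ge k}r_j^2\le\tau r_k^2$, and hence $S_{k+1}\le(1-1/\tau)S_k$. Let $l=\lceil\tau\rceil$. For $k\ge l-1$,
$$l\,r_k^2\le S_{k-l+1}\le\tau r_0^2\exp\big(-(k-l+1)/\tau\big),$$
which gives (8). For $k<l-1$, (8) follows from $r_k\le r_0$. □

For affine problems we need an estimate on powers of a contraction. Estimates of this kind go back to Pták [12] and Young [15]; we prove the form that we use.

**Lemma 4** *Let $A$ be a complex $m\times m$ matrix with $\|A\|\le1$ and spectral radius $\rho<1$. Then*
$$\sum_{k=0}^\infty\|A^kx\|^2\le\frac{2m}{1-\rho}\|x\|^2,\qquad\forall x\in\mathbb C^m .$$

*Proof* By Schur's theorem we may take $A$ upper triangular. Fix $j$, and let $\lambda=A_{jj}$ and $x'=(x_{j+1},\dots,x_m)$. Then $(Ax)_j=\lambda x_j+g$, where both $g$ and $(Ax)'$ depend only on $x'$. Principal submatrices of $A$ have norm at most one, so
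$$|\lambda t+g|^2+\|(Ax)'\|^2\le|t|^2+\|x'\|^2,\qquad\forall t\in\mathbb C .$$
The choice $t=\bar\lambda g/(1-|\lambda|^2)$ yields $|g|^2\le(1-|\lambda|^2)(\|x'\|^2-\|(Ax)'\|^2)$. By convexity of the square,
$$|(Ax)_j|^2\le|\lambda||x_j|^2+\frac{|g|^2}{1-|\lambda|}\le\rho|x_j|^2+2\big(\|x'\|^2-\|(Ax)'\|^2\big).$$
Summing along the orbit gives $(1-\rho)\sum_k|(A^kx)_j|^2\le|x_j|^2+2\|x'\|^2\le2\|x\|^2$. It remains to sum over $j$. □

## 3 The comparison theorems and their consequences

We begin with decay times. The errors can neither slow the method down nor speed it up by more than a fixed factor.

**Theorem 1** *On every problem and for every $R>0$,*
$$\tau_0\le\tau_\nu\le\frac{\tau_0}{1-\kappa}=\frac{2-\gamma}{2-\gamma-2\nu}\,\tau_0. \tag{9}$$
*Moreover, if from each point of $U$ there starts at least one run with $\sum_kr_k^2\le t\,r_0^2$, then $t\ge(1-\kappa)\tau_0$.*

*Proof* We use two elementary facts. First, $x^2-y^2\le2x|x-y|$ for $x,y\ge0$. Second,
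$$x^2\le1+2bx\quad\Longrightarrow\quad x\le b+\sqrt{1+b^2}=(1-\kappa)^{-1/2}. \tag{10}$$

Exact runs are runs, so $\tau_0\le\tau_\nu$. For the upper bound assume $\tau_0<\infty$, so that $V(z)\le\tau_0\|E(z)\|^2$ on $U$. Along a run in $U$, (7) and $r_{k+1}\le r_k$ give
$$V(z^{k+1})-V(Tz^k)\le2\sqrt{V(z^{k+1})}\;b\,d_k\le2b\sqrt{\tau_0}\;r_kd_k .$$
Since $V(z^k)=r_k^2+V(Tz^k)$, it follows that
$$r_k^2\le V(z^k)-V(z^{k+1})+2b\sqrt{\tau_0}\;r_kd_k .$$
Sum over $k<K$ and put $S=\sum_{k<K}r_k^2$. As $\sum_kd_k^2\le r_0^2$, the Cauchy–Schwarz inequality yields
$$S\le\tau_0r_0^2+2b\sqrt{\tau_0S}\;r_0 .$$
By (10), $S\le\tau_0r_0^2/(1-\kappa)$. Letting $K\to\infty$ proves (9).

For the last assertion, let $t_m$ be the supremum of $V_m(z)/\|E(z)\|^2$ over $z\in U$ with $E(z)\ne0$. Then $t_m\le m$ and $t_m\uparrow\tau_0$. We have $V_m(z^k)\le r_k^2+V_m(Tz^k)$ and $V_m(Tz^k)\le t_mr_k^2$. Hence (7) gives
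$$V_m(z^k)-V_m(z^{k+1})\le r_k^2+2b\sqrt{t_m}\;r_kd_k .$$
Sum this along a run with $\sum_kr_k^2\le tr_0^2$. Since $V_m(z^k)\le mr_k^2\to0$, we get $V_m(z^0)\le(t+2b\sqrt{t_mt})\,r_0^2$. The point $z^0\in U$ is arbitrary, so $t_m\le t+2b\sqrt{t_mt}$. By (10), $t_m\le t/(1-\kappa)$. Let $m\to\infty$. □

**Corollary 1** *If $\tau_0<\infty$, every run starting in $U$ satisfies*
$$r_k^2\le\exp\big(1-(1-\kappa)k/\tau_0\big)\,r_0^2,$$
*and $\{u^k\}$ converges R-linearly to a solution.*

*Proof* Combine (8) and (9). By monotonicity of $F$ and (2), $\|u^{k+1}-u^k\|\le\|z^{k+1}-z^k\|\le(\gamma+2\nu)r_k$. Thus $\{u^k\}$ converges R-linearly, and its limit has zero residual by continuity. □

*Remark 1* For the values $\gamma=1.5$, $\nu=0.2$ used in [6], the factor in (9) is $5$. If an error bound $\mathrm{dist}(z,E^{-1}(0))\le K\|E(z)\|$ holds on $U$, Lemma 2 gives $\tau_0\le K^2/\mu$, which is the order found in [7, Theorem 3]. The true decay time can be far smaller: for $E(z)=z/K$ with $K$ large, it is about $K/(2\gamma)$. Theorem 1 transfers the true value.

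We turn to problems with arbitrary rates, for which $\tau_0$ may be infinite. The tool is a comparison with the exact run restarted at the current iterate.

**Lemma 5** *Let $\{z^k\}$ be a run, let $m\ge1$, and suppose that $\|E(T^mz^k)\|\le\omega$ for some $k$. Then*
$$r_{k+2m}^2-2\omega^2\le\theta\,(r_k^2-2\omega^2),\qquad \theta:=\frac{\kappa^2}{1-\kappa+\kappa^2}<1. \tag{11}$$

*Proof* Put
$$y^j=T^jz^k,\qquad g_j=\|E(z^{k+j})-E(y^j)\|,\qquad D_j=\Big(\|z^{k+j}-y^j\|^2+\mu\sum_{i<j}g_i^2\Big)^{1/2}.$$
By the triangle inequality and (5),
$$D_{j+1}\le\Big(\|Tz^{k+j}-Ty^j\|^2+\mu\sum_{i\le j}g_i^2\Big)^{1/2}+\|\Theta_{k+j}\|\le D_j+\|\Theta_{k+j}\| .$$
Since $D_0=0$, (6) and the Cauchy–Schwarz inequality give
$$\sum_{j<2m}g_j^2\le D_{2m}^2/\mu\le2m\,b^2(r_k^2-r_{k+2m}^2).$$
So some $j$ with $m\le j<2m$ has $g_j^2\le2b^2(r_k^2-r_{k+2m}^2)$. The residuals of both runs are non-increasing, and therefore $r_{k+2m}\le r_{k+j}\le\omega+g_j$. It follows that
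$$r_{k+2m}^2\le2\omega^2+4b^2(r_k^2-r_{k+2m}^2).$$
This is (11), because $\theta=4b^2/(1+4b^2)$. □

**Theorem 2** *Let $q=\lceil\ln7/\ln(1/\theta)\rceil$ and $J=\lceil\log_2(1/\varepsilon)\rceil$. On every problem, for all $R>0$ and $0<\varepsilon<1$,*
$$N_0(\varepsilon)\le N_\nu(\varepsilon)\le2q\sum_{j=0}^{J-1}N_0(2^{j-1}\varepsilon)\le2qJ\,N_0(\varepsilon/2). \tag{12}$$

*Proof* Only the middle inequality needs proof, and we may assume $N_0(\varepsilon/2)<\infty$. Consider a run in $U$ with $r_k\le2\eta R$, where $\varepsilon\le\eta<1$, and let $m=N_0(\eta/2)$. We claim that $r_{k+2qm}\le\eta R$.

By definition, $\|E(T^mz)\|\le\eta R/2$ for all $z\in U$. This proves the claim if $m=0$. Otherwise apply Lemma 5 at $k,k+2m,\dots,k+2(q-1)m$ with $\omega=\eta R/2$. We obtain
$$r_{k+2qm}^2\le\Big(\frac12+\frac72\theta^q\Big)\eta^2R^2\le\eta^2R^2 .$$
Since $r_0\le R\le2^J\varepsilon R$, using the claim for $\eta=2^{J-1}\varepsilon,\dots,2\varepsilon,\varepsilon$ proves (12). □

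**Corollary 2** *Let $p>0$.*

1. *If $N_0(\varepsilon)\le M\varepsilon^{-p}$ for all $\varepsilon\in(0,1)$, then $N_\nu(\varepsilon)\le\dfrac{2^{p+1}q}{1-2^{-p}}\,M\varepsilon^{-p}$ for all $\varepsilon\in(0,1)$.*
2. *If $N_0(\varepsilon)=O(L^p)$ as $\varepsilon\to0$, then $N_\nu(\varepsilon)=O(L^{p+1})$.*

*Proof* In the first case the sum in (12) is dominated by a geometric series. In the second case use the last bound in (12). □

*Remark 2* Since $N_0(\varepsilon)\,\varepsilon^2R^2\le\sup_UV$, all terms in (12) are finite when $U$ is bounded. Note also that Theorems 1 and 2 use only (2), (4) and the existence of a zero of $E$. They therefore hold for any firmly nonexpansive mapping $E$ with a zero in a Hilbert space.

## 4 Sharpness and examples

In this section we show that the constant in Theorem 1 and the logarithm in Theorem 2 are needed, for all admissible $\beta$, $\gamma$ and $\nu$.

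### 4.1 Rotations

Identify $\Omega=R^2$ with $\mathbb C$ and let $\beta F(u)=u/(\mathrm iy)$, where $y>0$. This mapping is skew-symmetric, and $E(z)=z/(1+\mathrm iy)$. For real $t$ put
$$z^k=\zeta^kz^0,\qquad\zeta=1-\frac{\gamma}{1-t+\mathrm iy}.$$
Substitution shows that $\Theta_k=t\,[E(z^{k+1})-E(z^k)]$. Thus $t=0$ gives the exact runs, and $t=\nu$ gives a run. Since
$$1-|\zeta|^2=\frac{\gamma(2-\gamma-2t)}{(1-t)^2+y^2},$$
we obtain
$$\frac{\tau_\nu}{\tau_0}\ge\frac1{1-\kappa}\cdot\frac{(1-\nu)^2+y^2}{1+y^2}\longrightarrow\frac1{1-\kappa}\qquad(y\to\infty).$$
Hence the constant in (9) is best possible.

For $t=(2-\gamma)/2$ the residual norm is constant, although $\|\Theta_k\|\le t\gamma r_k/y$. So Theorem 1 has no analogue for the inequality in (1) with a constant tolerance $\eta>0$, however small.

### 4.2 Affine problems

Call the problem *affine* if $F$ is affine and $\Omega$ is an affine subspace. We measure the slowdown by
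$$\Lambda(\varepsilon):=\frac{N_\nu(\varepsilon)}{N_0(\varepsilon/2)+L}.$$
The term $L$ ensures that a large ratio is not merely an effect of finite termination of the exact method.

**Theorem 3** *There are constants $c,C>0$, depending only on $\gamma$ and $\nu$, such that for all $n\ge1$, $R>0$ and $0<\varepsilon\le1/2$,*
$$c\min\{n,L\}\le\sup\Lambda(\varepsilon)\le C\min\{n,L\},$$
*where the supremum is over all affine problems in $R^n$.*

*Proof* Below, $C$ denotes various constants depending only on $\gamma$ and $\nu$.

*Upper bound.* Theorem 2 gives $\Lambda(\varepsilon)\le CL$. For an affine problem, $E(z)=B(z-z^*)$ for some matrix $B\neq0$. Let $A$ be the restriction of $I-\gamma B$ to the range of $B$. The exact residual vectors are $A^kE(z^0)$, and $E(z^0)$ can be any vector of norm at most $R$ in that range.

By (5), $\|A\|\le1$. Since $V$ is finite, the spectral radius $\rho$ of $A$ is less than one. For $N=N_0(\varepsilon)$ we have $\rho^N\le\|A^N\|\le\varepsilon$. Lemma 4 therefore gives
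$$\tau_0\le\frac{2n}{1-\exp(-L/N)}\le2n\Big(1+\frac NL\Big).$$
By Corollary 1,
$$N_\nu(\varepsilon)\le\Big\lceil\frac{\tau_0(1+2L)}{1-\kappa}\Big\rceil\le Cn(L+N).$$
Thus $\Lambda(\varepsilon)\le Cn$.

*Lower bound.* Let $m=\lfloor n/2\rfloor$ and $\alpha=\gamma/2$. If $m<20/\nu$, then $n$ is bounded, and it suffices to take $\Omega=R^n$ and $\beta F=I$. In this case $T=(1-\alpha)I$, both $N_0(\varepsilon)$ and $N_0(\varepsilon/2)$ have order $L$, and $\Lambda(\varepsilon)$ is bounded below by a positive constant.

Let now $m\ge20/\nu$. We take $\Omega=\mathbb C^m=R^{2m}$, adding one coordinate on which $F$ acts as zero if $n$ is odd. Let $S$ be the nilpotent shift, $(Sx)_j=x_{j-1}$ with $x_0=0$, and put
$$\beta F=(I-S)(I+S)^{-1}.$$
This mapping is monotone because $\|S\|\le1$. We have $E=(I-S)/2$ and $T=(1-\alpha)I+\alpha S$. Since $S^m=0$,
$$\|T^k\|\le\sum_{j<m}\binom kj\alpha^j(1-\alpha)^{k-j}\le2^m(1-\alpha/2)^k .$$
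As $E$ and $T$ commute, $N_0(\varepsilon/2)\le C(m+L)$.

The slow run follows an approximate eigenvector of $S$, of the kind familiar from the theory of pseudospectra [14]. Let $t=\sqrt{20/(\nu m)}\le1$, choose $\xi$ with $|\xi|=1$ and $|1-\xi|=t$, and set
$$v_j=\xi^{-j}\min\{j,m-j\},\qquad j=1,\dots,m.$$
Then $\|(S-\xi)v\|\le\sqrt m$ and $\|v\|\ge m^{-1/2}\sum_j|v_j|\ge m^{3/2}/5$. Therefore
$$\|(S-\xi)v\|\le\frac5m\|v\|=\frac{\nu t^2}4\|v\|,\qquad \|Ev\|\ge\frac12\Big(t-\frac{\nu t^2}4\Big)\|v\|\ge\frac t4\|v\| .$$
Put $\zeta=1-\alpha+\alpha\xi$ and $z^k=\zeta^kv$. This sequence is a run, because
$$\|\Theta_k\|=\alpha|\zeta|^k\|(S-\xi)v\|\le\nu\,\alpha t|\zeta|^k\|Ev\|=\nu\|Ez^{k+1}-Ez^k\| .$$
Moreover $|\zeta|^2=1-\alpha(1-\alpha)t^2\ge1-t^2/4\ge\exp(-t^2/2)$. After scaling the run so that $r_0=R$, we have $r_k\ge R\exp(-5k/(\nu m))$. Hence $N_\nu(\varepsilon)\ge\nu mL/5$, and
$$\Lambda(\varepsilon)\ge\frac{mL}{C(m+L)}\ge\frac{\min\{m,L\}}{2C}.$$
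Since $m\ge n/3$, the proof is complete. □

Thus the factor $J$ in (12) has the right order when the dimension is unrestricted. On a fixed affine problem, by contrast, $\Lambda(\varepsilon)$ stays bounded as $\varepsilon\to0$.

### 4.3 A nonlinear problem in the plane

For nonlinear problems, bounding the dimension does not bound the slowdown. The next theorem shows that the exponent $p+1$ in Corollary 2 is optimal for each $p\ge1$, already when $n=2$.

**Theorem 4** *For every $p\ge1$ there is a Lipschitz continuous monotone mapping $F$ on $\Omega=R^2$, with a unique zero, such that the following hold for every $R>0$.*

1. *Every exact run satisfies $\limsup_kr_k^{1/k}\le1-\gamma/8$.*
2. *$N_0(\varepsilon)=O(L^p)$ as $\varepsilon\to0$.*
3. *There are a run starting in $U$ and a constant $c>0$ such that $\#\{k:r_k>\varepsilon R\}\ge c\,L^{p+1}/\ln L$ for all sufficiently small $\varepsilon$.*

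The example is a damped oscillator whose spring has infinitely many slow zones, separated by slightly underdamped zones. An exact run overshoots the origin instead of passing from one slow zone to the next. An inexact run can cancel the underdamping and visit them all.

*Proof* **Step 1. Construction.** Let $h=\gamma/4\in(0,1/2)$. For $z=(x,y)$ write $s=x+y$. Given a non-decreasing $\frac12$-Lipschitz function $\phi$ with $\phi(0)=0$, put
$$E_\phi(z)=\tfrac14\big(\phi(s),\,y-\phi(s)\big).$$
Denote differences between two points by $\Delta$. Since $\Delta\phi\,\Delta s\ge2(\Delta\phi)^2$,
$$\Delta z^T\Delta E_\phi=\tfrac14\big[\Delta\phi\,\Delta s-2\Delta\phi\,\Delta y+(\Delta y)^2\big]\ge4\|\Delta E_\phi\|^2 .$$
So $E_\phi$ is $\frac14$-Lipschitz, $I-E_\phi$ has a Lipschitz inverse, and $\beta F:=E_\phi\circ(I-E_\phi)^{-1}$ is Lipschitz continuous and monotone. For this $F$ and $\Omega=R^2$ we have $E=E_\phi$. An exact step reads
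$$x^+=x-h\phi(s),\qquad y^+=(1-h)y+h\phi(s),\qquad s^+=s-hy. \tag{13}$$
In terms of $v=s-2y$,
$$v^+=(1-\tfrac h2)v+2h\big(\tfrac s4-\phi(s)\big),\qquad s^+=(1-\tfrac h2)s+\tfrac h2v. \tag{14}$$
At points where $\phi(s)=s/4$ we have $E_\phi(z)=Gz$, with
$$G=\frac1{16}\begin{pmatrix}1&1\\-1&3\end{pmatrix}.$$
The matrix $I-\gamma G$ has the double eigenvalue $1-\gamma/8$. Let $\sigma>0$ be the least singular value of $G^2$, and set
$$\delta=\min\{1/8,\ \nu\gamma\sigma/2\},\qquad M=\lceil3/(2h\delta)\rceil,$$
$$m_j=4+(j\ln j)^p,\qquad a_1=1,\qquad l_j=a_j/m_j,\qquad a_{j+1}=4^{-M-3}l_j\qquad(j\ge1).$$
Summing logarithms shows that
$$\ln(1/a_j)\ \text{ and }\ \ln(1/l_j)\ \text{ have order }\ j\ln j\quad\text{as }j\to\infty. \tag{15}$$

Define two continuous functions on the real line.

- The function $\psi$ equals $l_j/4$ on $[l_j,a_j]$, is affine on $[a_j,2a_j]$, and equals $s/4$ outside the intervals $[l_j,2a_j]$.
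- The function $\chi$ equals $s$ on $I_j:=[8a_{j+1},l_j/2]$, is affine on $[4a_{j+1},8a_{j+1}]$ and on $[l_j/2,l_j]$, and vanishes outside the intervals $[4a_{j+1},l_j]$.

Then $0<\psi(s)\le s/4$ for $s>0$, and $0\le\chi(s)\le|s|$. Both $\psi$ and
$$\phi:=\psi+\delta\chi$$
have all their slopes in $[0,1/2]$. We take the problem defined by this $\phi$. Its only solution is $0$. Since $\phi(s)=s/4$ for $s\notin(0,2)$, the set $U$ is bounded. From now on, constants may depend on $\gamma,\nu,p,R$, but not on the starting point in $U$.

**Step 2. Exact runs.** For $s>0$ let $w=y/s$. If $s>0$ and $s^+>0$, then $1-hw>0$, and (13) gives
$$w^+-w=\frac{h\,\big(w^2-w+\phi(s)/s\big)}{1-hw}. \tag{16}$$
We claim that an exact run passes through the following stages in this order, some of which may be empty:

- (A) $s\le0$;
- (B) $s>0$ and $y<0$;
- (C) $s>0$ and $0\le w<3/2$;
- (D) $s>0$ and $w\ge3/2$;
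- (E) $s\le0$ and $v\le0$.

In (B) we have $s^+>0$. In (C) and (D) we have $y^+>0$, so the next point lies in (C), (D) or (E). In (D), if $s^+>0$, then (16) gives $w^+\ge w+3h/4$. Finally, (E) is invariant by (14). This proves the claim.

We count the indices with $r_k>\varepsilon R$ in each stage. In (A) and (E), the step is $z^+=(I-\gamma G)z$, so there are $O(L)$ such indices. Stage (D) has $O(1)$ indices in all, because it ends once $w\ge1/h$.

If two consecutive points lie in (B), then $|y^+|\le(1-h)|y|$ and $h\phi(s)<|y|$. Except at the last index of the stage, the residual is therefore $O(|y|)$, and the count is $O(L)$. The stage is finite, since $\phi(s)$ is positive and non-decreasing along it.

In (C) we have $s/4<s^+\le s$. We show that within this stage $s$ cannot pass from above an interval $I_j$ to below it. The endpoints of $I_j$ have ratio $4^{M+1}$, so such a passage would contain $M+1$ consecutive points with $s\in I_j$. On $I_j$ we have $\phi(s)/s=1/4+\delta$, and (16) gives $w^+-w\ge h\delta$. After $M$ steps we would have $w\ge3/2$, a contradiction. Hence in stage (C) the value $s$ stays bounded away from zero and meets at most one of the intervals $[l_j,2a_j]$.

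In (C) we also have $-s/2<x\le s$, and $x$ decreases by $h\phi(s)$ at each step. On $[l_j,2a_j]$ we have $\phi\ge l_j/4$, so at most $1+12m_j/h$ indices have $s$ in this interval. At all other indices of the stage $\phi(s)\ge s/4$, so for each $t>0$ at most $1+12/h$ of them have $s\in(t/2,t]$. In particular, the stage is finite.

The residual in (C) is less than $s/2$. Thus only points with $s>2\varepsilon R$ are counted, and the interval $[l_j,2a_j]$ matters only if $a_j>\varepsilon R$. In that case $m_j=O(L^p)$ by (15). Stage (C) therefore contributes $O(L+L^p)$ indices, which proves assertion 2. Since (B), (C) and (D) are finite, every exact run eventually obeys $z^+=(I-\gamma G)z$. This proves assertion 1.

**Step 3. A slow run.** Let $z^0=(R,0)\in U$ and
$$z^{k+1}=z^k-\gamma E_\psi(z^k).$$
Formulas (13) and (14) now hold with $\psi$ in place of $\phi$. They show that $s>0$ and $0\le2y\le s$ at every index. Consequently
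$$s/2\le x\le s,\qquad 3s/4\le s^+\le s,\qquad 3x/4\le x^+\le x. \tag{17}$$
Also $\|z^{k+1}\|\le\|z^k\|$, by (5) for $E_\psi$.

We check that this sequence is a run for the problem defined by $\phi$. We have
$$\Theta_k=\gamma\,[E_\phi(z^k)-E_\psi(z^k)],\qquad\|E_\phi(z)-E_\psi(z)\|\le\tfrac\delta2\|z\| .$$
If $\chi(s_k)=0$, then $\Theta_k=0$. Otherwise, by (17), both $s_k$ and $s_{k+1}$ lie in some interval $[3a_{j+1},l_j]$, on which $\psi(s)=s/4$. Then $E_\psi(z^{k+1})-E_\psi(z^k)=-\gamma G^2z^k$, and by the choice of $\delta$,
$$\nu\|E_\phi(z^{k+1})-E_\phi(z^k)\|\ge\nu(\gamma\sigma-\delta)\|z^k\|\ge\delta\|z^k\|\ge\|\Theta_k\| .$$
So (2) holds.

Since $h\sum_k\psi(s_k)\le R$, both $s_k$ and $x_k$ tend to zero. Fix $j$ with $a_j<2R$. By (17), at the first index with $x\le a_j/2$ we have $x>3a_j/8$. As long as $l_j\le x\le a_j/2$, we have $s\in[l_j,a_j]$. At such indices the residual is at least $l_j/16$, and $x$ decreases by $hl_j/4<l_j/8$. Their number is therefore at least
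$$\frac{3a_j/8-l_j}{l_j/8}=3m_j-8\ge m_j .$$
These sets of indices are disjoint for different $j$.

For small $\varepsilon$, let $j^*$ be the largest $j$ with $l_j/16>\varepsilon R$. By (15), $j^*\ln j^*$ has order $L$, so $j^*$ has order $L/\ln L$. The sum of $m_j$ over $j^*/2\le j\le j^*$ thus has order $L^{p+1}/\ln L$. This proves assertion 3. □

*Remark 3* For $p=1$, all exact runs in $U$ satisfy one bound $r_k\le C\exp(-ck)$, while the run of Step 3 has $r_k\ge\exp(-C'\sqrt{k\ln k})$ for large $k$. Corollary 2 guarantees $r_k=O(\exp(-c'\sqrt k))$ for all runs in $U$. There is no conflict with Corollary 1. A uniform linear estimate relative to the initial residual, $r_k\le C\rho^kr_0$ with $\rho<1$, makes $\tau_0$ finite, so an estimate of the same type survives the errors. An estimate relative to the fixed level $R$ need not survive.

## 5 Conclusions

We have compared the method of Li and Bnouhachem with the exact splitting method problem by problem, for fixed parameters and uniformly over a level set of the residual. The restriction (2) increases the decay time by at most the sharp factor $(2-\gamma)/(2-\gamma-2\nu)$, and it preserves every polynomial iteration bound. This gives theoretical support to the similar iteration numbers reported in [6]. For other rates the loss is at most logarithmic. The logarithm is attained by affine problems of growing dimension, and up to a factor $\ln\ln(1/\varepsilon)$ by a single problem in the plane.

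## References

1. Alves, M.M., Geremia, M.: Iteration complexity of an inexact Douglas–Rachford method and of a Douglas–Rachford–Tseng's F-B four-operator splitting method for solving monotone inclusions. arXiv:1711.11551 (2017)
2. Bravo, M., Cominetti, R., Pavez-Signé, M.: Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces. Math. Program. **175**, 241–262 (2019)
3. He, B.S., Liao, L.-Z., Wang, S.L.: Self-adaptive operator splitting methods for monotone variational inequalities. Numer. Math. **94**, 715–737 (2003)
4. He, B.S., Yuan, X.M.: On the convergence rate of Douglas–Rachford operator splitting method. Math. Program. **153**, 715–722 (2015)
5. Lemaire, B.: Stability of the iteration method for non expansive mappings. Serdica Math. J. **22**, 331–340 (1996)
6. Li, M., Bnouhachem, A.: A modified inexact operator splitting method for monotone variational inequalities. J. Glob. Optim. **41**, 417–426 (2008)
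7. Liang, J., Fadili, J., Peyré, G.: Convergence rates with inexact non-expansive operators. Math. Program. **159**, 403–434 (2016)
8. Lions, P.L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964–979 (1979)
9. Liu, K., Hu, J.: Sharp last-iterate objective bounds for Douglas–Rachford splitting. arXiv:2612.01305 (2026)
10. Massera, J.L.: On Liapounoff's conditions of stability. Ann. of Math. **50**, 705–721 (1949)
11. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
12. Pták, V.: Spectral radius, norms of iterates, and the critical exponent. Linear Algebra Appl. **1**, 245–260 (1968)
13. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898 (1976)
14. Trefethen, L.N., Embree, M.: Spectra and Pseudospectra. Princeton University Press, Princeton (2005)
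15. Young, N.J.: Norms of matrix powers. Comment. Math. Univ. Carolin. **19**, 415–430 (1978)
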